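# Small Weights Do Not Restore the $O(W\log W)$ Bound for Sigmoidal Networks of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct networks with the standard sigmoid, four hidden layers and $W$ weights whose VC-dimension is
$$\Omega\Big(W\log W\sqrt{\log\log W/\log\log\log W}\Big),$$
although the inputs are Boolean and all weights and biases lie in $[-W^{-C},W^{-C}]$, for any prescribed $C$. The output is thresholded exactly, with no margin. Thus the bound $O(W\log W)$ fails even when every node stays in the nearly linear range of the sigmoid. The same lower bound holds for tanh, tan, sin, softplus and GELU restricted to any open interval of their domain, with small edge weights and biases in that interval. The proof combines superoscillation with a recent tensor identity.

## 1 Introduction

Karpinski and Macintyre [KM95, KM97] bound the VC-dimension of a sigmoidal network with $w$ weights and $m$ affine nodes by $O((mw)^2)$. They name $O(w\log w)$ as the ideal, and trace the excess to the global topological estimate of Khovanskii. Koiran and Sontag [KS97] showed that order $w^2$ occurs if the depth may grow.

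At fixed depth, with $W$ weights in all, the bound $O(W\log W)$ holds for threshold gates [BH89] and for piecewise polynomial activations [BMM98]. It also holds for one hidden layer of sigmoids on Boolean inputs [BW96]. This order is attained [M94], and we know of no larger published lower bound for standard sigmoidal networks of fixed depth.

We consider the case that seems most favourable to the ideal bound. The depth is fixed, the inputs are Boolean, and the weights are so small that the sigmoid is only evaluated close to $0$. Its behaviour at infinity then plays no part, and it is nearly equal to a Taylor polynomial. We show that the bound fails nevertheless. The cause is the addition law of the exponential, which is present on every interval.

The closest earlier work is Frijio's disproof of the $\tau$-conjecture for Newton polygons [F26]. He writes $\sum_{A<2^n}(-1)^A4^{-A^2}X^A$, which has $2^n-1$ positive zeros, as a sum of products of sparse polynomials, of size $2^{O(n/(\log n)^{1/4})}$. This polynomial can be built into a network. However, its zeros arise because one monomial after another dominates the sum, and so its direct use needs superpolynomially large weights.

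We obtain our zeros from cancellation instead, starting from Berry's integral for superoscillating functions [B94]. The new step, Lemma 1, turns that integral into a finite sum whose coefficients are exponentials of a polynomial of degree six. Frijio's method can compress such a sum. Lemma 2 is taken from [F26], where related earlier constructions are credited, and Lemma 3 adapts his reduction. Stopping the reduction at a different point also raises the exponent $1/4$ to $1/2-o(1)$.

## 2 Formulation and Main Results

**2.1.** Let $\sigma(x)=1/(1+e^{-x})$. An architecture is a finite acyclic graph. Each hidden node applies $\sigma$ to an affine function of its predecessors, and the output node tests whether an affine function is positive. Edges may skip layers. Biases count as weights, and a weight is either *fixed* or *programmable*.

Logarithms are binary, and
$$\Gamma(n)=\sqrt{\log n/\log\log n}.$$
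Throughout, $n$ is a large integer with $n\equiv3\pmod 6$, and
$$K=2^{(n-3)/6},\qquad h=K^{-6}=2^{3-n}.$$

**2.2.** Our basic example is a short formula in $n$ sigmoids, all with gain at most $4$, that changes sign exponentially often on $[-1,1]$.

**Theorem 1.** *There are a real polynomial $M(p_0,\dots,p_{n-1})$, a number $\kappa=K/4+O(1)$ and a positive function $\rho$ with the following properties.*

*i) $M$ is a sum of $2^{O(n/\Gamma(n))}$ products of at most $\log^2n$ factors. Each factor is a multilinear polynomial in at most $2n/\log n$ of the variables.*

*ii) Uniformly for $-1\le z\le1$,*
$$M\big(\sigma(hz),\sigma(2hz),\dots,\sigma(2^{n-1}hz)\big)=\rho(z)\big(\cos\kappa z+O(K^{-1/2})\big).$$

### 2.3 Application to Neural Nets

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $C\ge2$, let $m$ be large in terms of $C$, and let $w\ge1$. Then some architecture with four hidden layers, $w$ programmable weights and at most $m$ fixed weights shatters at least*
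$$c\,w\,\log m\;\Gamma(\log m)$$
*Boolean inputs, using only weights of absolute value at most $m^{-C}$. On these inputs $\sigma$ is evaluated only in $[-m^{1-C},m^{1-C}]$.*

Taking $w=m$ gives the statement in the abstract.

**Note:** The effect is already present for $w=1$, the case singled out in [KM95]. There a piecewise polynomial activation gives $O(\log m)$ at fixed depth, since each input divides the weight axis into $m^{O(1)}$ intervals.

The next result concerns circuits with polynomially bounded weights and no margin, which are called *small-weight* sigmoidal circuits in [LRWW26].

**Theorem 3.** *For large $k$, one architecture with $k$ inputs, five hidden layers and $O\big(2^k/(k\,\Gamma(k))\big)$ programmable weights computes every Boolean function of $k$ variables, with weights of absolute value $O(k^3)$.*

**Note:** By the upper bounds quoted above, such an architecture needs $\Omega(2^k/k)$ weights if it uses threshold gates, or if it has fixed depth and a piecewise polynomial activation. This holds however large the weights are.

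## 3 Proofs

### 3.1 A superoscillating sum

**Lemma 1.** *There are a polynomial $P\in\mathbb C[A,\tilde A]$ of degree $6$ and a number $u_0=K(1-i)/4+O(1)$ such that, uniformly for complex $|z|\le1$,*
$$\sum_{0\le A,\tilde A<2^n}e^{P(A,\tilde A)}e^{hAz}=e^{(u_0+4)z}\big(1+O(K^{-1/2})\big).$$

*Proof.* We use the error bound for the trapezoidal rule [TW14, Theorem 5.1]. Suppose that $\psi$ is holomorphic for $|\operatorname{Im}x|<a$ and tends to $0$ uniformly there as $|x|\to\infty$. Suppose also that $\int|\psi(x+ib)|\,dx\le I$ for $|b|<a$. Then
$$\Big|h\sum_{x\in h\mathbb Z}\psi(x)-\int_{\mathbb R}\psi\Big|\le\frac{2I}{e^{2\pi a/h}-1}.\tag{1}$$

Put
$$\Lambda=K^5,\qquad u(t)=\frac1{1+t^2},\qquad t_0=i+\frac{1-i}K,\qquad u_0=u(t_0).$$
Since $1+t_0^2=\frac2K\big(1+i(1-1/K)\big)$, the number $u_0$ is as stated. Let $G=h\mathbb Z\cap[-4,4)$, a set of $2^n$ points, and define
$$S(z)=\frac{\Lambda h^2}{\pi}\sum_{x,t\in G}\exp\Big(-\Lambda(t-t_0)^2-\Lambda\big(x(1+t^2)-1\big)^2+xz\Big).$$
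It suffices to prove that $S(z)=u_0e^{u_0z}(1+O(K^{-1/2}))$. Indeed, we can then substitute $x=hA-4$ and $t=h\tilde A-4$, and absorb the factor $\Lambda h^2/(\pi u_0)$ in the constant term of $P$.

*The sum over $x$.* For real $t$ and $u=u(t)$, the substitution $x=u(1+s)$ gives
$$\sqrt{\Lambda/\pi}\int_{\mathbb R}e^{-\Lambda(x/u-1)^2+xz}\,dx=u\exp\Big(uz+\frac{u^2z^2}{4\Lambda}\Big)=:f(t).$$
For $t\in G$ we have $1\le1/u\le17$. So (1) applies with $a=1/17$ and $I=O(e^\Lambda)$. Since $1/h=K\Lambda$, the error is $O(e^{-3\Lambda})$.

At points of $h\mathbb Z$ with $|x|\ge4$, the exponent has real part at most $-\Lambda(|x|-1)^2+|x|$. These points therefore contribute $O(e^{-3\Lambda})$ as well. As $|e^{-\Lambda(t-t_0)^2}|\le e^\Lambda$ for real $t$, we obtain
$$S(z)=h\sqrt{\Lambda/\pi}\sum_{t\in G}e^{-\Lambda(t-t_0)^2}f(t)+O(e^{-\Lambda}).$$

*The sum over $t$.* The formula for $f$ is holomorphic on the strip $|\operatorname{Im}t|\le1-1/K$. Partial fractions show that $|u|\le K$ and $|u'|\le K^2$ there, and hence $|f|\le e^{2K}$. Apply (1) with $a=1/2$ and $I=e^{3\Lambda}$. For real $|t|\ge4$ the Gaussian has modulus at most $e^{\Lambda-\Lambda(|t|-1)^2}$, so the points outside $G$ contribute $O(e^{-\Lambda})$. Thus
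$$S(z)=\sqrt{\Lambda/\pi}\int_{\mathbb R}e^{-\Lambda(t-t_0)^2}f(t)\,dt+O(e^{-\Lambda}).$$

*The integral.* Move the path to the line $t=t_0+s$, $s\in\mathbb R$, which is the upper edge of the strip. On this line $|u-u_0|\le K^2|s|$, and so the exponent in $f$ differs from its value at $t_0$ by at most $2K^2|s|$. Since $|u_0|\ge1$,
$$\Big|\frac{f(t_0+s)}{f(t_0)}-1\Big|\le e^{3K^2|s|}-1.$$
The mean of the right side with respect to $\sqrt{\Lambda/\pi}\,e^{-\Lambda s^2}ds$ is $O(K^2/\sqrt\Lambda)=O(K^{-1/2})$.

Finally, $f(t_0)=u_0e^{u_0z}(1+O(K^{-3}))$. This has modulus at least $e^{-2K}$, so the additive error $O(e^{-\Lambda})$ is negligible. ∎

### 3.2 The separation identity

Let $\mathcal P(e)$ be the set of partitions of the integer $e\ge0$, and let $p(e)$ be its size. The function $p$ is nondecreasing, and it is classical that $p(e)\le\exp(3\sqrt e)$. Padding a subset of $\{2,\dots,\lambda+1\}$ with ones shows that $p((\lambda+1)^2)\ge2^\lambda$. We write $[\,\cdot\,]$ for an indicator.

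**Lemma 2** [F26, Lemma 3.1]. *Let $L=e_0+e_1$. There are rational arrays $F_0,\dots,F_{2L}$ such that, for $a,c\in\mathcal P(e_0)$ and $b,d\in\mathcal P(e_1)$,*
$$[a=c]\,[b=d]=\sum_{s=0}^{2L}F_s(a,b,c,d).$$
*As a matrix indexed by $(a,b)$ and $(c,d)$, $F_s$ has rank at most $(s+1)^2p(s)$. As a matrix indexed by $(a,d)$ and $(c,b)$, it has rank at most $(s'+1)^2p(s')$, where $s'=2L-s$.*

*Proof.* We give Frijio's argument in terms of generating functions. For $k,q\ge1$, let $T_{kq}(\tau)$ be the coefficient of $x^{q-1}$ in
$$k(1-\tau)(1-x)^{k-1}(1-\tau x)^{-k-1}.$$
It has degree at most $q$ and vanishes at $\tau=1$. As formal series in $\tau$,
$$\sum_k\frac{\tau^k}kT_{kq}T_{kq'}=q\tau^q\,[q=q'].\tag{2}$$
To see this, note that the left side is the coefficient of $x^{q-1}y^{q'-1}$ in
$$\frac{\tau(1-\tau)^2}{\big((1-\tau x)(1-\tau y)-\tau(1-x)(1-y)\big)^2}=\frac{\tau}{(1-\tau xy)^2}.$$

Take variables $\alpha_k,\beta_k,\gamma_k,\delta_k$ of grade $k$. In each of the four families, identify the partitions of $e$ with the monomials of grade $e$. Put
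$$Q=\sum_kk\tau^k(\alpha_k\gamma_k+\beta_k\delta_k)+\sum_{k,q}\tau^kT_{kq}(\tau)(\alpha_k\delta_q+\gamma_k\beta_q)+\sum_{k,q}\tau^qT_{kq}(1/\tau)(\alpha_k\beta_q+\gamma_k\delta_q).$$
Let $D_{abcd}(\tau)$ be the coefficient of $\alpha^a\beta^b\gamma^c\delta^d$ in $e^Q$. Each coefficient of $Q$ is a polynomial whose degree is at most the grade of its monomial. Hence $\deg D_{abcd}\le2L$.

At $\tau=1$ only the first sum survives. So $D_{abcd}(1)=\omega(a)\omega(b)[a=c][b=d]$ for certain positive rationals $\omega(\cdot)$. Define $F_s$ as the coefficient of $\tau^s$ in $D_{abcd}/(\omega(a)\omega(b))$.

By (2), $Q$ is the sum of terms in $\alpha,\beta$ alone, terms in $\gamma,\delta$ alone, and
$$\sum_k\frac{\tau^k}k\Big(k\alpha_k+\sum_qT_{kq}\beta_q\Big)\Big(k\gamma_k+\sum_qT_{kq}\delta_q\Big).$$
Expanding the exponential gives
$$e^Q=\sum_\pi\tau^{|\pi|}U_\pi(\alpha,\beta)V_\pi(\gamma,\delta),$$
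where $\pi$ runs over all partitions and the coefficients of $U_\pi,V_\pi$ are power series in $\tau$. The coefficient of $\tau^s$ involves at most $(s+1)p(s)$ partitions. Each of them contributes at most $s+1$ matrices of rank one. This proves the first rank bound.

The form of $Q$ shows that $D_{adcb}(\tau)=\tau^{2L}D_{abcd}(1/\tau)$, and this gives the second. ∎

### 3.3 Compression

Write $A_j$ for the $j$-th binary digit of $A$.

**Lemma 3.** *Let $P\in\mathbb C[A,\tilde A]$ have degree at most $6$. Then*
$$H(X)=\sum_{0\le A,\tilde A<2^n}e^{P(A,\tilde A)}\prod_{j<n}X_{j,A_j}$$
*is a sum of $2^{O(n/\Gamma(n))}$ products of at most $\log^2n$ factors. Each factor is a linear combination of monomials $\prod_{j\in I}X_{j,b_j}$, for some set $I$ of at most $2n/\log n$ indices. The implied constant is absolute.*

*Proof.* A *diagram of type $(q,\nu,E)$* is a directed multigraph on $q$ vertices with $\nu$ edges for each ordered pair of vertices, loops included. Each edge has an integer level $e\ge0$ and takes its labels in $\mathcal P(e)$. The levels add up to at most $E$.

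Each vertex has a table, which assigns an element of $\mathbb C[X]$ to every labelling of the edge ends at that vertex. The *value* of the diagram is the sum, over all labellings of the edges, of the product of the table entries.

*The first diagram.* Among the numbers $2^{2^\ell}$, let $g$ be the largest with $g^4\le n$, and let $r$ be the least with $r\ge\log n$. Then $g>n^{1/8}$ and $r<\log^2n$. For large $n$ we have $g=r^{2^\mu}$ with an integer $\mu\ge0$.

Put $\beta=\lceil n/g^2\rceil$, and write $A$ in base $2^\beta$ with digits $d_0,\dots,d_{g^2-1}$. Define
$$R_v(Z)=\sum_{q<g}d_{v+gq}Z^q\quad(0\le v<g),\qquad R=\sum_v2^{\beta v}R_v.$$
Then $A=R(2^{\beta g})$. Define $\tilde R_v$ and $\tilde R$ from $\tilde A$ in the same way. The polynomial $P(R(Z),\tilde R(Z))$ has degree less than $6g$. By Lagrange interpolation there are constants $c_t$, independent of $A$ and $\tilde A$, such that
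$$P(A,\tilde A)=\sum_{t=0}^{6g-1}c_t\,P\big(R(t),\tilde R(t)\big).\tag{3}$$

Vertex $v$ *owns* the binary digits that enter $R_v$ and $\tilde R_v$, at most $2n/g$ from each number. Digits in positions $\ge n$ are held at zero. It also owns the six points $t=6v,\dots,6v+5$.

From $v$ to $v'$ draw two edges, carrying the values of $R_v$ and of $\tilde R_v$ at the points owned by $v'$. Each value is a nonnegative integer below $2^\beta(6g)^g$. So an edge needs $\lambda=O(\beta+g\log g)=O(n/g^2)$ bits, which we encode as a partition of $(\lambda+1)^2$.

The entry at $v$ is zero unless all its labels are valid codes and its outgoing labels come from some choice of its own digits. That choice is then unique, and the incoming labels determine $R(t)$ and $\tilde R(t)$ at its own points. In this case the entry is
$$\prod_{j\text{ owned by }v}X_{j,A_j}\ \cdot\ \exp\sum_{t\text{ owned by }v}c_tP\big(R(t),\tilde R(t)\big).$$
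By (3), the diagram has value $H$. It has $N=2g^2$ edges and type $(g,2,E)$, where $E=N(\lambda+1)^2$. Thus $NE=O(n^2)$.

*Halving the number of edges.* Consider a diagram of type $(q^2,\nu,E)$ with $N'$ edges, where $q$ and $\nu$ are even. Arrange its vertices in a square. In each bundle of $\nu$ parallel edges, colour half red and half blue.

Pair the red edges $(x,y)\to(x',y')$ with the blue edges $(x,y')\to(x',y)$. Give the two ends of each edge independent labels: $a,c$ for the source and target of the red edge, and $b,d$ for those of the blue edge. Insert the factor $[a=c][b=d]$, which preserves the value.

Now $a,b$ lie in row $x$, and $c,d$ lie in row $x'$. Also $a,d$ lie in column $y$, and $c,b$ lie in column $y'$.

Expand every inserted factor by Lemma 2, and fix an index $s$ for each pair. Summing over the pairs, $\sum s+\sum s'\le2E$. Suppose that $\sum s\le E$. Otherwise argue in the same way with $s'$ and the columns.

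Each $F_s$ is a sum of at most $(2E+1)^2$ matrices of the form
$$\sum_{\pi\in\mathcal P(s)}U(\pi,a,b)\,V(\pi,c,d).$$
Fix one of these for each pair, and regard $\pi$ as the label of a new edge of level $s$ from row $x$ to row $x'$. Merge each row into one vertex. Its table is the product of the old tables and of the factors $U,V$ in that row, summed over the old labels.

The result has type $(q,\nu q^2/2,E)$, so the multiplicity is again even, and it has $N'/2$ edges. The old value is a sum of at most $(2E+1)^{3N'/2}$ values of such diagrams.

*Counting.* After $\mu$ halvings, $H$ is a sum of at most $(2E+1)^{3N}=2^{O(\sqrt n\log n)}$ values of diagrams with $r$ vertices and $2^{-\mu}N$ edges. By Cauchy–Schwarz, the number of labellings of each is at most
$$\exp\big(3\sqrt{2^{-\mu}NE}\big)=2^{O(n\sqrt{\log r/\log g})}=2^{O(n/\Gamma(n))}.$$
Each labelling contributes a product of $r$ entries. Each entry is a linear combination of products of entries from a fixed set of $g/r$ original vertices, one entry from each. These vertices own at most $2n/r\le2n/\log n$ digits of $A$. ∎

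*Proof of Theorem 1.* Take $P$ from Lemma 1. Substitute $X_{j,1}=p_j$ and $X_{j,0}=1-p_j$ in $H$, and let $M$ be the real part. Splitting the factors into real and imaginary parts multiplies the number of products by at most $2^{\log^2n}$. This proves i).

For $p_j=\sigma(2^jhz)$ we have $p_j=e^{2^jhz}(1-p_j)$. By Lemma 1,
$$H=\prod_j(1-p_j)\cdot e^{(u_0+4)z}\big(1+O(K^{-1/2})\big).$$
This gives ii), with $\kappa=-\operatorname{Im}u_0$. ∎

### 3.4 Proof of Theorem 2

Put $J=\lfloor(\log K)/8\rfloor$. The inputs are pairs $(v,v')\in\{0,1\}^w\times\{0,1\}^J$. We shatter the $wJ$ pairs of unit vectors $(e_s,e_\ell)$. Let labels $b_{s\ell}\in\{0,1\}$ be given, and put
$$\theta_s=\sum_{\ell=1}^Jb_{s\ell}4^{-\ell}.$$
Modulo $2$, the number $4^\ell\theta_s$ lies in $[b_{s\ell},b_{s\ell}+1/3]$. Therefore
$$(-1)^{b_{s\ell}}\cos(\pi4^\ell\theta_s)\ge1/2.\tag{4}$$

*The first layer* is the single node $Y=\sigma(\sum_sy_sv_s)$. The $y_s$ are the programmable weights. Choose them so that $\sigma(y_s)=\frac12+K^{-1/4}\theta_s$. Then $y_s=O(K^{-1/4})$.

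*The second layer* consists of the $nJ$ nodes
$$p_{\ell j}=\sigma(2^jhz_\ell),\qquad z_\ell=\frac{\pi4^\ell K^{1/4}}{\kappa}\Big(Y-\frac12\Big).$$
Their weights are $O(K^{-1/2})$. When $v=e_s$, we have $\kappa z_\ell=\pi4^\ell\theta_s$ and $|z_\ell|\le1$. By Theorem 1 and (4), the polynomial
$$\Phi=\sum_\ell v'_\ell\,M(p_{\ell0},\dots,p_{\ell,n-1})$$
is nonzero at $(e_s,e_\ell)$ and has sign $(-1)^{b_{s\ell}}$. Over all labellings and all our inputs, the arguments of $\Phi$ take only finitely many values. So it suffices to approximate $\Phi$ on a fixed finite set.

We multiply by finite differences, a standard device (see [LTR17]). As $\sigma$ is analytic and not a polynomial, there is $x_0\in(0,1/K)$ with $\sigma^{(d)}(x_0)\ne0$ for every $d\ge1$. Then
$$x_1\cdots x_d=\lim_{\eta\to0}\frac1{\eta^d\sigma^{(d)}(x_0)}\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,\sigma\Big(x_0+\eta\sum_{j\in S}x_j\Big).\tag{5}$$

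*The third layer* uses (5) to approximate, for each $\ell$, all multilinear monomials of degree at most $2n/\log n$ in the $p_{\ell j}$. This takes $2^{O(n\log\log n/\log n)}$ nodes. Fix $\eta<1/K$ so small that substituting these approximations in the factors of $\Phi$ changes none of the required signs. Each factor, including $v'_\ell$, is now an affine function of the third layer and the inputs. Its coefficients may be large, but they are fixed.

*The fourth layer* uses (5), with a new step $\eta'$, to approximate the products of these factors. This takes $2^{O(n/\Gamma(n))}$ nodes. Their edge weights tend to $0$ with $\eta'$, and their biases tend to $x_0$. For small $\eta'$, all are less than $1/K$ in absolute value and the signs are still correct.

The output node takes the resulting linear combination of the fourth layer. Multiplying it by a small positive constant brings its weights below $1/K$ too.

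The number of fixed weights is at most $2^{C_0n/\Gamma(n)}$, with $C_0$ absolute. Given $m$, take the largest $n\equiv3\pmod6$ for which this is at most $m$. Then
$$n=\Theta\big(\log m\;\Gamma(\log m)\big).$$
Hence $wJ$ is as large as claimed. All weights are $O(K^{-1/4})=m^{-\omega(1)}$, so they are at most $m^{-C}$ for large $m$. The argument of the first node is some $y_s$. Every other argument is a sum of at most $m$ weights, multiplied by numbers in $[0,1]$. This gives the last assertion. ∎

### 3.5 Proof of Theorem 3

Use the construction of 3.4 with $m=\lfloor2^{k/4}\rfloor$, and round $J$ down to a power of two. Both $J$ and $\log K$ are then $\Theta(k\,\Gamma(k))$.

Split the input into a string $x^0$ of length $\log J$ and two strings $x^1,x^2$ whose lengths differ by at most one. The string $x^0$ plays the part of $\ell$, and the pair $(x^1,x^2)$ plays the part of $s$. Thus $w=2^k/J$.

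In $\Phi$, replace $v'_\ell$ by the indicator of $x^0=\ell$. This is exactly a product of $\log J$ affine factors, which the fourth layer handles with the others.

For $\nu=1,2$ and each string $a$ of the same length as $x^\nu$, add the node
$$E^\nu_a=\sigma\big(k^2(1-2\,\mathrm{dist}(x^\nu,a))\big).$$
Hamming distance from $a$ is an affine function of $x^\nu$, so these nodes have weights $O(k^3)$. The value $E^\nu_a$ is within $e^{-k^2}$ of $[x^\nu=a]$.

In place of the single node $Y$, let the nodes $p_{\ell j}$ read the sum
$$\sum_a\sigma\Big(\sum_{a'}y_{aa'}E^2_{a'}-k^2(1-E^1_a)\Big)=\sigma(y_{x^1x^2})+O(e^{-k^2/2}).$$
The resulting error in $\kappa z_\ell$ is $O(K^{1/2}e^{-k^2/2})=o(1)$. By (4) and Theorem 1, $\Phi$ still has the right signs, and the last two layers are built as before. There are five hidden layers and $w+2^{k/2}k^{O(1)}=O(2^k/J)$ weights. ∎

## 4 Generalization and Prospects

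**4.1.** Apart from analyticity, we used only that $\sigma/(1-\sigma)$ is an exponential. Let $\varphi$ be real analytic on an open interval $I$. Let $\mathcal A$ be the complex algebra of germs at $z=0$ generated by $z$ and by the functions $\varphi^{(d)}(x+z)$, for $x\in I$ and $d\ge0$.

**Theorem 4.** *Suppose that $\mathcal A$ contains a real germ $G_0$ with $G_0(0)>0$, and also $G_1=e^{\gamma z}G_0$, where $\gamma\ne0$ is real or purely imaginary. Then the architecture and lower bound of Theorem 2 exist for the activation $\varphi$, with constants depending on $\varphi$ and $I$. The edge weights have absolute value at most $m^{-C}$, and the hidden biases lie in $I$. On the shattered set, $\varphi$ is evaluated only in $I$.*

*Proof.* The hypothesis excludes polynomials, so some $x_0\in I$ has $\varphi^{(d)}(x_0)\ne0$ for all $d\ge1$. Use the first node $Y=\varphi(x_0+\sum y_sv_s)$. Choose $y_s=O(K^{-1/4})$ so that $\varphi(x_0+y_s)=\varphi(x_0)+K^{-1/4}\theta_s$.

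Define $z_\ell$ as in 3.4, with $\varphi(x_0)$ in place of $\frac12$ and with
$$\kappa=|\operatorname{Im}(\gamma u_0)|=|\gamma|K/4+O(1).$$
Then $z_\ell=O(K^{-3/4})$. Substituting $X_{j,b}=G_b(2^jhz_\ell)$ in $H$ gives, by Lemma 1,
$$H=\prod_jG_0(2^jhz_\ell)\cdot e^{\gamma u_0z_\ell}(1+o(1)).$$
By (4), the real part has the required sign.

The germs $G_0,G_1$ are polynomials in finitely many generators of $\mathcal A$. By difference quotients, each generator evaluated at $2^jhz_\ell$ is a limit of affine combinations of $O(1)$ second-layer nodes. These nodes have edge weights $O(K^{-1/2})$, and their biases and arguments lie in $I$. Fix approximations that preserve the signs.

The real and imaginary parts of each factor in Lemma 3 are polynomials of degree $O(n/\log n)$ in these $O(n)$ generators. There are $2^{O(n\log\log n/\log n)}$ monomials of this kind. So the third and fourth layers can be built from (5), with $\varphi$ for $\sigma$, within the same size bound. ∎

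The hypothesis holds on every open interval of the domain for the following functions.

- For tanh and for softplus, the sigmoid is obtained by affine changes or by one derivative.
- For sin, use $\cos x+i\sin x=e^{ix}$.
- For tan, use $(1+i\tan x)^2=e^{2ix}(1+\tan^2x)$.
- For GELU, $\varphi''(x)$ is a constant multiple of $(2-x^2)e^{-x^2/2}$. Choose distinct $x,x'\in I\setminus\{\pm\sqrt2\}$. For $G_0$ and $G_1$, take suitable constant multiples of $(2-(x'+z)^2)\varphi''(x+z)$ and $(2-(x+z)^2)\varphi''(x'+z)$.

The upper bounds of [KM95] are much the same for all Pfaffian activations. At fixed depth, the true order of growth separates the functions above from every polynomial, on an interval as short as one likes.

**4.2.** How far does the effect go? The factor we gain grows slowly, and the gap to the bound $O((mw)^2)$ remains wide. Our margins are extremely small, so we claim nothing about networks with noise. We also let the architecture grow as the permitted interval shrinks, and we do not know whether one architecture can serve for all intervals at once. Theorem 4 does not apply to algebraic activations such as $x/\sqrt{1+x^2}$, and we do not know whether they obey $O(W\log W)$ at fixed depth.
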